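# Saving Observations: The Minimax Regret of Structured Bandits with Additional Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial multi-armed bandit (MAB) problems in which the decision maker earns a budget of additional observations and may save it for later rounds. For arbitrary rewards on $N$ arms, an average of $M$ observations per round gives regret about $\sqrt{NT/M}$. We show that this is one case of a general law. For every symmetric convex class $\mathcal F$ of reward vectors and every $M\ge2$, the minimax regret is

$$\sqrt T+T\cdot\mathrm{Rad}_{MT}(\mathcal F),$$

up to logarithmic factors and an additive term of at most $N/M$. Here $\mathrm{Rad}_{MT}$ is the ordinary Rademacher complexity, at a sample size equal to the total number of observations. If saving is forbidden, the law can fail by a factor of nearly $\sqrt{N/M}$.

We then consider rewards whose structure is unknown. For every budget and horizon, we determine the minimax regret, up to logarithmic factors, in terms of the Kolmogorov widths of the reward matrix. A single polynomial-time algorithm attains it. In particular, $N\sqrt T$ additional observations suffice to match the regret of a linear bandit without knowing its features.

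## 1 INTRODUCTION

Between the bandit problem, where one reward is seen per round, and the expert problem, where all are seen, lie problems in which a few extra rewards can be inspected. A transmitter can send probe packets, and a website can test advertisements that it does not display. Yun, Proutiere, Ahn, Shin and Yi [22] model this by a cumulative budget: at most $b(t)$ additional observations may be made by round $t$. For adversarial rewards and $b(t)=(M-1)t$, their H-INF algorithm has the optimal regret $\Theta(\sqrt{NT/M}+\sqrt{T\log N})$.

This suggests that additional observations are of modest value. One per round improves only a constant, a sublinear budget changes nothing, and H-INF has no need to save. These conclusions concern rewards with no relation between the arms. In the motivating applications, however, neighboring transmission rates succeed together, and similar advertisements attract the same users.

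This paper asks what an additional observation is worth when the rewards have structure. Observations made in the same round concern the same reward vector, so a large batch of them reveals much about the remaining arms. Saving allows batches of every size, and we show that this determines the regret.

### 1.1 Contributions

*Known structure.* Suppose that all reward vectors lie in a known symmetric convex class $\mathcal F$. Theorems 3.1 and 3.2 establish the law stated in the abstract. For the cube, $\mathrm{Rad}_{MT}$ is of order $\sqrt{N/(MT)}$, which recovers the rate of [22] up to logarithms. For a class of VC dimension $v$, the leading term has $v$ in place of $N$. The lower bound uses i.i.d. rewards, so the law covers both stochastic and adversarial rewards. Proposition 3.3 shows that saving is essential.

*Unknown structure.* Suppose instead that nothing is known in advance. Theorems 4.1 and 4.2 give matching bounds in terms of how well the arms' reward sequences can be approximated by subspaces. They hold for all budgets, including sublinear ones. For a reward matrix of rank $r\ge2$ and a total budget $b(T)\le T$, the minimax regret is

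$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{NT},\ \sqrt{rT}+\sqrt r\,\frac{NT}{b(T)}\Big\}\Big).\tag{1}$$

### 1.2 Related Work

Unstructured adversarial rewards with additional observations are studied in [3, 18, 22]. Gerchinovitz and Lattimore [13] show that noise common to all arms prevents a bandit algorithm from exploiting small differences between arms. We use this device in Section 4.3. Thune and Seldin [20] overcome the obstacle with one additional observation per round.

Several observations of one reward function are known to help for particular classes, starting with convex losses [1]. The work closest to ours is that of Eldowa, Rahier, Cablant, Mertikopoulos and Gaillard [11]. They treat similarities described by a tree, use two-point feedback at a randomly drawn level, and recover the $\sqrt T$ rate for Lipschitz rewards in dimensions one and two. Contexts are added in [10]. These works fix the number of observations in each round. For general classes, Foster et al. [12] bound adversarial regret through the decision-estimation coefficient, a minimax quantity that must be evaluated for each problem.

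Low-rank rewards are understood under bandit feedback when the features are known [6]. Unknown features have been studied under full information [14]. Table 1 places our results among these.

**Table 1.** Regret bounds, up to logarithmic factors.

| rewards | feedback | regret | source |
|---|---|---|---|
| arbitrary | $M$ arms per round | $\sqrt{NT/M}$ | [18, 22] |
| rank $r$, known features | bandit | $\sqrt{rT}$ | [6] |
| Lipschitz, dimension at most 2 | two-point | $\sqrt T$ | [11] |
| any symmetric convex class | saved budget, $M\ge2$ | $\sqrt T+T\,\mathrm{Rad}_{MT}$ for $T\ge N^2/M^2$ | this paper |
| any widths, unknown | any saved budget | see (6) | this paper |

We borrow several techniques. Our estimators are randomized multilevel Monte Carlo estimators [17], which are related to algorithmic chaining [7]. Section 4 uses leverage-score sampling for regression [8, 9], the linear bandit estimator [6], and second-order corrections to exponential weights [19]. The lower bound of Section 3 rests on Pisier's $K$-convexity inequality [16].

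### 1.3 Organization

Section 2 sets up the model. Sections 3 and 4 treat known and unknown structure. Section 5 gives applications, Section 6 concludes, and the appendices contain two deferred proofs.

## 2 PROBLEM FORMULATION

There are $N\ge2$ arms and a known horizon $T\ge2$. In round $t$, an adversary who knows the past chooses $x_t\in[-1,1]^N$. Before seeing any entry of $x_t$, the decision maker chooses an arm $A_t$ and a set $\mathcal O_t\ni A_t$. She earns $x_t(A_t)$ and observes $x_t$ on $\mathcal O_t$. As in [22], her choices must satisfy

$$\sum_{s\le t}(|\mathcal O_s|-1)\le b(t)\quad\text{for all }t,$$

and her regret is

$$R(T)=\max_a\ \mathbb E\sum_{t=1}^T\big(x_t(a)-x_t(A_t)\big).$$

We take $b(t)=\beta t$ with $0<\beta\le N-1$, and put $M=1+\beta$. Our lower bounds use only the constraint at $t=T$. Hence the results extend to every nonnegative concave budget function, with $\beta=b(T)/T$.

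Let $L=\log(2NT)$. The letters $c,C$ denote absolute constants that may change from line to line, while numbered constants are fixed and sufficiently large. The sign $\lesssim$ hides an absolute constant, and $\tilde O,\tilde\Theta$ hide powers of $L$. We write $\mathbf e_j$ for a coordinate vector, $\|y\|_p^2=\sum_ap(a)y(a)^2$ for a distribution $p$, and $\mathrm{osc}(y)=\max_ay(a)-\min_ay(a)$.

We use three standard facts.

- **(F1)** Let $Y_t\in[0,r]$ be adapted. With probability at least $1-\delta$, for all $t$, $\sum_{s\le t}Y_s\le2\sum_{s\le t}\mathbb E[Y_s\mid\text{past}]+r\log(1/\delta)$. This follows from Ville's inequality and $\mathbb Ee^{Y/r}\le e^{2\mathbb EY/r}$.
- **(F2)** If $p_1$ is uniform and $p_{t+1}(a)\propto p_t(a)e^{s_t(a)}$, then $\sum_ts_t(a)\le\log N+\sum_t\langle p_t,e^{s_t}-1\rangle$ for every $a$.
- **(F3)** Suppose that two oblivious reward processes have conditional means $v$ and $-v$ in every round, and that the observed histories are within total variation distance $1/2$. Then one of them causes regret at least $T\,\mathrm{osc}(v)/4$. The reason is that the two gaps of each arm add up to $\mathrm{osc}(v)$.

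Our Gaussian constructions will violate their constraints on an event of probability $O(e^{-8L})$. By the Cauchy–Schwarz inequality, changing the rewards on that event changes the regret by $O(1)$. This loss is absorbed, because in each setting we also prove a lower bound of order $\sqrt T$.

## 3 KNOWN STRUCTURE

In this section $M\ge2$ is an integer and $B=MT$. Every $x_t$ lies in a known compact convex set $\mathcal F=-\mathcal F\subset[-1,1]^N$. To fix the scale, we assume that some $x\in\mathcal F$ has $\mathrm{osc}(x)\ge1$. With independent uniform signs $\sigma_i$, define

$$\mathrm{Rad}_B(\mathcal F)=\max_{a_1,\dots,a_B}\ \mathbb E\sup_{x\in\mathcal F}\frac1B\sum_{i=1}^B\sigma_ix(a_i).$$

### 3.1 Regret Lower Bound

**Theorem 3.1.** *For every algorithm there is a distribution on $\mathcal F$ such that, under i.i.d. rewards from it,*

$$R(T)\gtrsim\sqrt T+L^{-3}\,T\,\mathrm{Rad}_B(\mathcal F).$$

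*If $\mathcal F$ contains all coordinate vectors, then $\min\{T,N/M\}$ may be added to the right side.*

The proof is in Section 3.3. A large Rademacher complexity provides many arms whose rewards can be set freely. The difficulty is that a single reward outside this set might encode all the rewards inside it. We rule this out by making the whole reward vector a linear function of Gaussian noise.

### 3.2 ML-EXP Algorithm

The algorithm, multilevel exponential weights, occasionally observes $2^j$ arms and interpolates them by an element of $\mathcal F$. It does so with probability about $M/2^j$, so that all batch sizes receive a similar share of the budget.

Each batch also contains a fixed set of arms, which controls the error on unlikely arms. Define

$$g_n=\min_{|P|\le n}\max\{\|x\|_\infty:x\in\mathcal F,\ x|_P=0\},\qquad\Lambda=\max_{1\le n\le B}\frac{ng_n}M,$$

and let $P_j$ attain $g_{2^j}$. Since $g_n=0$ for $n\ge N$, we have $\Lambda\le N/M$.

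> **ML-EXP**
>
> Play arbitrarily in round 1. Split the other rounds into blocks $\{T'+1,\dots,2T'\}$ for $T'=1,2,4,\dots$. If $\beta T'<16L$, play arbitrarily throughout the block. Otherwise let $K$ be the largest integer with $2^K\le\beta T'/(16L)$, set $\pi_j=\min\{1,\beta/(16(K+1)2^j)\}$, and start with $p$ uniform. In each round:
>
> **Step 1: Choose a batch.** For $0\le j\le K$, let $S_j$ consist of $P_j$ and $2^j$ independent draws from $p$. Draw $\omega$ uniformly from $[0,1]$ and put $Z_j=\mathbb 1\{\omega\le\pi_j\}$.
>
> **Step 2: Play and observe.** Play $A_t\sim p$, and observe every $S_j$ with $Z_j=1$.
>
> **Step 3: Interpolate.** Let $\tilde x^j\in\mathcal F$ agree with $x_t$ on $S_j$, chosen by a fixed rule from these values. With $\tilde x^{-1}=0$, put
> $$\hat x=\sum_{j=0}^K\frac{Z_j}{\pi_j}(\tilde x^j-\tilde x^{j-1}).$$
>
> **Step 4: Update.** Multiply $p(a)$ by $e^{\eta\hat x(a)}$ and normalize, with $\eta$ as in Section 3.4.
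>
> If a request would take the block's spending above $\beta T'/2$, play arbitrarily for the rest of the block.

**Theorem 3.2.** *ML-EXP respects the budget, and against every non-oblivious adversary with rewards in $\mathcal F$,*

$$R(T)\lesssim L^4\big(\sqrt T+T\,\mathrm{Rad}_B(\mathcal F)+\Lambda\big).$$

The two theorems match up to logarithms for every class once $T\ge N^2/M^2$. They match at every horizon when $\mathcal F$ contains the coordinate vectors.

With $N/M$ in place of $\Lambda$, the upper bound applies to an arbitrary set of reward vectors. Indeed, adjoining $\mathbf e_1$ and taking the symmetric convex hull increases the Rademacher complexity by at most a factor of two plus $O(1/\sqrt B)$.

The next result, proved in Appendix A, shows that no algorithm attains this law without saving.

**Proposition 3.3.** *For $2\le M\le N\le T$, there is a class on which ML-EXP has regret $\tilde O(\sqrt T+N/M)$, while every algorithm with $|\mathcal O_t|\le M$ in all rounds has worst-case regret $\gtrsim\sqrt{NT/(ML)}$.*

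### 3.3 Proof of Theorem 3.1

Let $\mathrm{fat}(\epsilon)$ be the largest size of a set $S$ with $\mathcal F|_S\supset[-\epsilon,\epsilon]^S$. This is the usual fat-shattering dimension: symmetry lets one take the witness to be zero, and convexity then fills in the cube. Put

$$D=\sup_{0<\epsilon\le1}\epsilon^2\min\{\mathrm{fat}(\epsilon),B\}.$$

Our normalization gives $D\ge1/4$.

By the covering theorem of Alon et al. [2], $\mathcal F$ has an $\epsilon$-net $\mathcal F_\epsilon$ in the sup norm with $h_\epsilon:=\log|\mathcal F_\epsilon|\lesssim(1+\mathrm{fat}(c\epsilon))\log^2(2N/\epsilon)$. Call $\epsilon$ a *scale* if it is a power of two in $[1/(2B),1]$. There are $O(L)$ scales, and each satisfies

$$\epsilon^2\min\{B,1+h_\epsilon\}\lesssim L^2D.\tag{2}$$

We claim that

$$\sqrt{D/B}\lesssim\mathrm{Rad}_B(\mathcal F)\lesssim L^2\sqrt{D/B}.\tag{3}$$

For the left inequality, spread $a_1,\dots,a_B$ evenly over $\min\{\mathrm{fat}(\epsilon),B\}$ shattered arms and apply Khintchine's inequality to each arm. For the right one, chaining along the nets gives

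$$\mathrm{Rad}_B\lesssim\frac1B+\sum_\epsilon\epsilon\min\Big\{1,\sqrt{(1+h_\epsilon)/B}\Big\},$$

and (2) bounds each term. It therefore suffices to prove lower bounds of orders $\sqrt T$ and $T\sqrt{D/B}/L$.

**The term $\sqrt T$.** Take $x\in\mathcal F$ with $\mathrm{osc}(x)\ge1$, and let $x_t=\sigma_tx$ for i.i.d. signs of mean $\pm c/\sqrt T$. Pinsker's inequality and (F3) give the bound.

**A linear model inside $\mathcal F$.** Choose $\epsilon$ and a set $S$ shattered at scale $\epsilon$, with $d=|S|\le B$ and $d\epsilon^2\ge D/2$. If $d=1$, the previous bound suffices, so let $d\ge2$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^S$. Choose $F(\xi)\in\mathcal F$, depending only on the signs of $\xi$, with $F(\xi)|_S=\epsilon\,\mathrm{sign}(\xi)$. Define a linear map $\Phi:\mathbb R^S\to\mathbb R^N$ by

$$\Phi\mu=\mathbb E\big[\langle\mu,\xi\rangle F(\xi)\big].$$

Then $(\Phi\mu)|_S=\epsilon\sqrt{2/\pi}\,\mu$. If $\|\cdot\|_{\mathcal F}$ is the norm on the span of $\mathcal F$ with unit ball $\mathcal F$, then also $\|\Phi\mu\|_{\mathcal F}\le\|\mu\|_2$.

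Pisier's inequality [16, Theorem 2.5], together with John's theorem, states that for any $F$ with values in a normed space of dimension at most $N$, this map satisfies

$$\mathbb E\|\Phi\xi\|^2\le C\log^2(1+N)\,\mathbb E\|F(\xi)\|^2.$$

Thus $\mathbb E\|\Phi\xi\|_{\mathcal F}\lesssim L$. The function $\|\Phi\xi\|_{\mathcal F}$ is 1-Lipschitz in $\xi$. By Gaussian concentration, for $\|\mu\|_2\le1$ and independent copies $\xi_t$, each vector

$$x_t=\frac{\Phi(\xi_t+\mu)}{C_1L}$$

lies in $\mathcal F$ with probability at least $1-e^{-10L}$. We analyze these rewards. Replacing those outside $\mathcal F$ by zero keeps them i.i.d. and costs $O(1)$.

**Counting information.** Observing $\mathcal O$ reveals the projection $\Pi_{\mathcal O}$ of $\xi_t+\mu$ onto the span of the corresponding rows of $\Phi$. This projection has trace at most $|\mathcal O|$. If $\mathbb P_\mu$ is the law of the history, the chain rule gives

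$$\sum_{j\in S}KL(\mathbb P_0\,\|\,\mathbb P_{\pm\delta\mathbf e_j})=\frac{\delta^2}2\,\mathbb E_0\sum_t\mathrm{tr}\,\Pi_{\mathcal O_t}\le\frac{\delta^2B}2,$$

and each divergence is the same for both signs.

Take $\delta=\frac12\sqrt{d/B}$. Some $j$ has divergence at most $1/8$, so $\mathbb P_{\delta\mathbf e_j}$ and $\mathbb P_{-\delta\mathbf e_j}$ are within total variation distance $1/2$. Since $d\ge2$, we have $\mathrm{osc}(\Phi\mathbf e_j)\ge\epsilon\sqrt{2/\pi}$. Now (F3) gives regret $\gtrsim T\delta\epsilon/L\gtrsim T\sqrt{D/B}/L$.

**Coordinate vectors.** Under zero rewards, some arm $j$ is observed at most $B/N$ times in expectation. Let $x_t=\pm\mathbf e_j$ with probability $\rho=\min\{1,N/(2B)\}$, and $x_t=0$ otherwise. A nonzero reward is ever seen with probability at most $1/2$, so (F3) gives regret at least $\rho T/4$. ∎

### 3.4 Proof of Theorem 3.2

**Interpolation error.** Fix $x\in\mathcal F$ and a distribution $p$. Let $\tilde x\in\mathcal F$ agree with $x$ on $n\le B$ independent draws from $p$. We first show that

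$$\mathbb E\|x-\tilde x\|_p^2\lesssim L^3D/n.\tag{4}$$

For a scale $\epsilon$, take $y\in\mathcal F_\epsilon$ within $\epsilon$ of $\tilde x$. The set $\{|x-y|>\epsilon\}$ contains $\{|x-\tilde x|>2\epsilon\}$, and it contains none of the draws. A fixed set of mass $u$ is missed with probability at most $e^{-nu}$. A union bound over $\mathcal F_\epsilon$ and integration over $u$ give

$$\mathbb E\,p\big(|x-\tilde x|>2\epsilon\big)\le\min\{1,(1+h_\epsilon)/n\}.$$

Since $\|x-\tilde x\|_p^2\le4/B^2+\sum_\epsilon16\epsilon^2p(|x-\tilde x|>2\epsilon)$, the claim follows from (2).

**Budget.** The blocks of length at most $T'$ together spend at most $\beta T'=b(T')$, so the budget is respected. Within a block, a round requests at most $\beta/8$ observations in expectation, and never more than $2^{K+2}\le\beta T'/(4L)$. By (F1), the cap is exceeded with probability at most $e^{-L}$. We may therefore ignore the cap, at a cost of $O(1)$ per block. The blocks with $\beta T'<16L$ cost $O(L)$ in total.

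**The estimator.** Condition on the past and on $x=x_t$. The vector $(x-\tilde x^j)/2$ lies in $\mathcal F$ and vanishes on $P_j$, so $\|x-\tilde x^j\|_\infty\le2g_{2^j}$. Also $1/\pi_j\lesssim1+L2^j/M$ and $K\lesssim L$. The expectation of $\hat x$ telescopes to $\mathbb E\tilde x^K$. Hence

$$\|\hat x\|_\infty\lesssim L^2(1+\Lambda),\qquad\|\mathbb E\hat x-x\|_\infty\le2g_{2^K}\lesssim L\Lambda/T'.$$

By the Cauchy–Schwarz inequality and (4),

$$\mathbb E\|\hat x\|_p^2\lesssim L\sum_{j=0}^K\min\Big\{1,\frac{L^3D}{2^j}\Big\}\Big(1+\frac{L2^j}M\Big)\lesssim L^6\Big(1+\frac DM\Big).\tag{5}$$

**Regret.** Set $1/\eta=CL^2\big(\Lambda+\sqrt{T'(1+D/M)}\big)$, so that $\eta\|\hat x\|_\infty\le1$. By (F2), (5) and the inequality $e^s\le1+s+s^2$ for $|s|\le1$, the regret in the block is

$$\lesssim\frac L\eta+\eta T'L^6\Big(1+\frac DM\Big)+L\Lambda\lesssim L^3\Lambda+L^4\sqrt{T'(1+D/M)}.$$

Sum over the $O(L)$ blocks, and note that $\sqrt{TD/M}=T\sqrt{D/B}\lesssim T\,\mathrm{Rad}_B$ by (3). ∎

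## 4 UNKNOWN STRUCTURE

We now allow every $\beta\in(0,N-1]$ and give the decision maker no class. Let $X$ be the $T\times N$ reward matrix, with columns $X_a$. Its Kolmogorov widths are

$$w_d(X)=\min_{\dim E\le d}\ \max_a\ \mathrm{dist}(X_a,E),$$

where $E$ ranges over subspaces of $\mathbb R^T$ and the distance is Euclidean. A *profile* is a nonincreasing sequence $w=(w_d)_{d\ge2}$ with $w_2\le\sqrt T$ and $w_d=0$ for $d\ge N$.

Let $\tau=N/\beta$, which is roughly the time needed to save for one look at all arms. Define

$$\begin{aligned}\Psi(w)&=T+\tau^2+\max_{d\ge2}\Big[d\min\{T,w_d^2/\beta\}+\min\{d\tau^2,\tau w_d^2\}\Big],\\ \mathcal R(w)&=\min\big\{T,\sqrt{NT},\sqrt{\Psi(w)}\big\}.\end{aligned}\tag{6}$$

The first term in brackets is the cost of estimating $d$ directions, either by playing or by observing. The second is the cost of discovering these directions.

### 4.1 Regret Lower Bound

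**Theorem 4.1.** *For every profile $w$ and every algorithm, there is a fixed matrix $X$ with $w_d(X)\le w_d$ for all $d\ge2$ on which $R(T)\gtrsim\mathcal R(w)/\sqrt L$.*

### 4.2 ML-EXP-L Algorithm

Without a class, we cannot interpolate. We instead learn to predict all rewards from those of a few *landmark* arms, training on rare rounds in which every arm is observed.

> **Predictor $\mathsf P(m,W)$**, for $1\le m\le N$ and $W\ge m$
>
> **State.** Arm $a$ has a weight $u_a$, initially $1/N$, and a vector $f_a$ listing its past training rewards divided by $\sqrt W$. Put $U=\sum_au_a$ and $H=I+\sum_au_af_af_a^\top$.
>
> **Landmarks.** Draw $n=\lceil16mL\rceil$ arms $a_1,\dots,a_n$ independently from $u/U$. Redraw until $\hat H:=I+\frac Un\sum_if_{a_i}f_{a_i}^\top\succeq H/2$.
>
> **Prediction.** Put $\hat\vartheta=\hat H^{-1}\frac Un\sum_if_{a_i}x(a_i)$ and $\tilde x(a)=f_a^\top\hat\vartheta$. Write $\mathrm{err}(a)=(x(a)-\tilde x(a))^2$.
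>
> **Training.** Multiply each $u_a$ by $1+\mathrm{err}(a)/W$, and append $x(a)/\sqrt W$ to $f_a$. Then, while $U\le m$ and some arm has $f_a^\top H^{-1}f_a>1$, add $1$ to its weight. If $U>m$, the predictor *fails*.

**Lemma 4.3.** *Suppose that each round is a training round with conditional probability at most $\gamma$, independently of its landmarks, given the past and $x_t$.*

*(a) The prediction lies in a subspace of dimension at most $n$ determined by the state and the landmarks, and $\|\tilde x\|_\infty^2\le2m$.*

*(b) For every arm, the sum of $\mathrm{err}(a)$ over the training rounds, including a failing one, is $O(WL)$.*

*(c) Outside an event of probability $2e^{-5L}$, failure implies $\gamma w_d(X)^2\ge W/200$ for every integer $1\le d\le m/(C_3L^2)$.*

The proof is in Appendix B. When the budget is small, the coarsest part of the rewards must be estimated from the played arm. For this we need a projection that is also bounded in the sup norm.

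**Lemma 4.4.** *Let $E\subset\mathbb R^N$ have dimension at most $n$, let $p$ be a positive distribution, let $0<\eta<1$, and put $\ell=\lceil\log_2(1/\eta)\rceil$. There are a set $\mathcal G$ with $p(\mathcal G)\ge1-2n\eta$ and numbers $\kappa(a,b)$ such that*

$$Gy(a)=\sum_b\kappa(a,b)p(b)y(b),\qquad v(a)=\sum_b\kappa(a,b)^2p(b),$$

*regarded as functions on $\mathcal G$, satisfy:*

1. *$Gy=y$ for $y\in E$;*
2. *$v\le1/\eta$ and $\langle p,v\rangle\le\ell n$;*
3. *$\|Gy\|_\infty\le\sqrt{2n}\|y\|_\infty$ and $\|Gy\|_p^2\le\ell\|y\|_p^2$ for all $y$.*

*Proof.* Let $S$ be the set of unassigned arms, initially all arms. While $p(S)>2n\eta$, take the kernel $k$ of the orthogonal projection of $L_2(S,p)$ onto $E|_S$. It satisfies $\sum_bk(a,b)^2p(b)=k(a,a)$ and $\sum_ak(a,a)p(a)\le n$. Assign to $\mathcal G$ each arm with $k(a,a)\le2n/p(S)$, and for such an arm set $\kappa(a,b)=k(a,b)\mathbb 1\{b\in S\}$.

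By Markov's inequality each step halves $p(S)$, so there are at most $\ell$ steps. Each step contributes at most $n$ to $\langle p,v\rangle$ and at most $\|y\|_p^2$ to $\|Gy\|_p^2$. An arm assigned at this step has $v(a)=k(a,a)\le1/\eta$ and $|Gy(a)|^2\le k(a,a)p(S)\|y\|_\infty^2\le2n\|y\|_\infty^2$. ∎

> **ML-EXP-L** (ML-EXP with learned landmarks)
>
> Put $V_{\max}=T\min\{N,T\}$ and $V=T+\tau^2$. If $V\ge V_{\max}$, run INF [4] throughout. Otherwise save for $\lceil5\tau L\rceil$ rounds, playing arbitrarily, and then start an epoch.
>
> **Start of an epoch.** Let $\bar m=\min\{N,V/\tau^2\}$. Put $m_j=\min\{2^jV/T,\bar m\}$ for $0\le j\le K$, where $K$ is the first index at which this equals $\bar m$, and put $m_{K+1}=N$. Set
> $$\pi_j=\frac{\min\{1,\beta/m_j\}}{C_4L^2},\qquad W_j=\frac V\tau\min\Big\{1,\frac\beta{m_{j+1}}\Big\},\qquad\eta=\frac1{C_5L^4\sqrt V}.$$
> Start fresh predictors $\mathsf P(m_j,W_j)$ for $j\le K$, and let $p$ be uniform. In each round:
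>
> **Step 1: Play and observe.** Each predictor draws landmarks. Draw $\omega$ uniformly from $[0,1]$ and put $Z_j=\mathbb 1\{\omega\le\pi_j\}$. Play $A_t\sim p$. Observe the landmarks of each level with $Z_j=1$, and all arms if $Z_{K+1}=1$.
>
> **Step 2: Combine the levels.** Let $\tilde x^j$ be the prediction of level $j$, let $\bar x^j$ be its clipping to $[-1,1]$, and let $\bar x^{K+1}=x_t$ and $\bar x^{-1}=0$. Put
> $$\hat x=\sum_{j=0}^{K+1}\frac{Z_j}{\pi_j}(\bar x^j-\bar x^{j-1}),\qquad\hat r=\hat x-\frac{Z_0}{\pi_0}\tilde x^0.$$
>
> **Step 3: Use the played arm.** Apply Lemma 4.4 to the subspace of level $0$. Put $y=1$ outside $\mathcal G$. On $\mathcal G$, put
> $$y(a)=\mathrm{clip}_{[-1/\eta,1/\eta]}\big(\kappa(a,A_t)x_t(A_t)\big)+\eta v(a)+\hat x(a)-G\hat x(a).$$
>
> **Step 4: Update.** Multiply $p(a)$ by $\exp\big(\eta y(a)-1000\ell\eta^2\hat r(a)^2\big)$ and normalize. If $Z_{K+1}=1$, train all predictors. If one fails, double $V$. Then start a new epoch if $V<V_{\max}$, and otherwise switch to INF.
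>
> If a request would exceed the budget, play arbitrarily from then on.

The predictors are well defined, since $W_j\ge V/\tau^2\ge m_j\ge1$. The algorithm uses only sampling and linear algebra, and runs in expected time polynomial in $N$ and $T$.

**Theorem 4.2.** *Against every non-oblivious adversary, ML-EXP-L satisfies*

$$R(T)\lesssim L^6\,\mathbb E\,\mathcal R(w(X)).$$

Thus one algorithm is optimal, up to logarithms, for all profiles at once.

### 4.3 Proof of Theorem 4.1

The bound $\sqrt T$ follows as in Section 3.3, using the rank-one rewards $\sigma_t\mathbf e_1$. For the other terms, let

$$x_t(a)=\frac{\zeta_t+\alpha\varepsilon_ty_t(a)}{C\sqrt L},$$

where the $\zeta_t$ are standard Gaussian, the $\varepsilon_t$ are Bernoulli with mean $\rho\le1/2$, all are independent, and $\alpha\le1$. Under the null hypothesis, every $y_t(a)$ has mean zero. Under two alternatives, one arm $j$ out of $n$ candidates has mean $\pm\theta$. We use three constructions.

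- **(I)** Here $n=N$ and $\theta=1$. Under the null, $y_t=0$. Under the alternatives, $y_t=\pm\mathbf e_j$.
- **(II)** Here $n=N$, and $r\ge4$ is even. Each arm has a hidden, uniformly random list of $r$ signs with sum zero. In each round one position, common to all arms, is drawn uniformly, and $y_t(a)$ is the sign of arm $a$ in that position. Under the alternatives, the list of arm $j$ has sum $\pm2\lfloor\sqrt r\rfloor$, so $\theta=2\lfloor\sqrt r\rfloor/r$.
- **(III)** Here $n=d$. The $y_t(a)$ are independent signs for $a\le d$, and zero for the other arms.

**Indistinguishability.** Put $\Delta=\alpha\rho\theta$. In rounds with $|\mathcal O_t|\ge2$, reveal $\zeta_t$, $\varepsilon_t$ and the position for free. The history can then be generated from two independent tapes per arm, together with randomness common to all hypotheses:

- The first tape lists the rewards seen when the arm is observed alone. Its entries are i.i.d., and in (II) their law depends on the list only through its sum.
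- The second tape lists the new values of $y$ revealed when $|\mathcal O_t|\ge2$ and $\varepsilon_t=1$. In (II) it is a uniformly random ordering of the list.

The total use of the first tapes is at most $T$. The expected total use of the second tapes is at most $2\rho\beta T$, because $\varepsilon_t$ is independent of $\mathcal O_t$. By averaging and Markov's inequality, some candidate $j$ has the following property. With null probability at least $7/8$, at most $16T/n$ entries of its first tape and at most $k=32\rho\beta T/n$ entries of its second tape are used.

We bound the divergence of these two prefixes, from an alternative to the null. Before scaling, an entry of the first tape has density at least $\varphi/2$ under every hypothesis, where $\varphi$ is the standard Gaussian density. The null and alternative densities differ by at most $\rho\theta\sqrt{e^{\alpha^2}-1}$ in $L_2(1/\varphi)$. Bounding the divergence by the $\chi^2$ distance, each entry contributes at most $4\Delta^2$.

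An entry of the second tape contributes at most $\theta^2$ in (III). In (II), if $k\le r/8$, the null conditional probabilities stay in $[3/7,4/7]$ and the alternative moves them by at most $\theta$. Each entry then contributes at most $5\theta^2$.

Suppose now that $T\Delta^2/n$ is a small constant. Suppose also that $k<1$ in (I), that $k\le r/8$ in (II), and that $k\theta^2$ is a small constant in (II) and (III). Then the prefixes can be coupled to agree with probability $7/8$. Each alternative history is therefore within $1/4$ of the null history, and (F3) gives regret $\gtrsim T\Delta/\sqrt L$.

**Parameters.** The following choices meet these conditions for a small constant $c$.

In (I), take $\rho=c\min\{1,\tau/T\}$ and $\alpha=\min\{1,\sqrt{NT}/\min\{T,\tau\}\}$. Then $T\Delta=c\min\{T,\tau,\sqrt{NT}\}$, and $X$ has rank at most two. This proves the theorem if $\tau\ge T$. From now on let $\tau<T$, and fix $d\ge2$ with $w_d>0$.

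In (II), let $r$ be the largest even integer at most $\min\{d,T/\tau\}$. If $r<4$, then $\min\{d\tau^2,\tau w_d^2\}\le4\tau^2$, which is covered by (I). Otherwise take

$$\rho=\frac{cr\tau}T,\qquad\alpha^2=\min\Big\{1,\frac{w_d^2}{r\tau},\frac{NT}{r\tau^2}\Big\}.$$

Then $k=32cr$ and $(T\Delta)^2\gtrsim\min\{d\tau^2,\tau w_d^2,NT\}$.

In (III), take $\rho=1/2$, $\theta=c\sqrt{d/(\beta T)}$ and $\alpha^2=\min\{w_d^2/T,\beta\}$. Here $\theta\le c$ because $\beta T>N>d$, and $(T\Delta)^2\gtrsim d\min\{T,w_d^2/\beta\}$.

**Widths.** In (II) and (III), $X$ has rank at most $d+1$. Moreover, every column lies within $w_d$ of the common column $\zeta/(C\sqrt L)$. In (III) this holds because $\alpha^2T\le w_d^2$. In (II) it holds because, by (F1), $\sum_t\varepsilon_t\le12Lr\tau$ with probability at least $1-e^{-10L}$.

Hence $w_i(X)\le w_i$ for all $i\ge2$, and all entries lie in $[-1,1]$, outside a negligible event. Some realization of $X$ with these properties has at least the average regret. ∎

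### 4.4 Proof of Theorem 4.2

INF has regret $O(\sqrt{V_{\max}})$ [4], which settles the case $T+\tau^2\ge V_{\max}$. Otherwise $\tau\le\mathcal R(w(X))$, so the initial saving period costs $O(L\mathcal R)$.

A round requests at most $N$ observations, and at most $\beta/2$ in expectation when $C_4$ is large. By (F1), the initial savings cover all excess spending with probability at least $1-e^{-5L}$. We may therefore analyze the algorithm as if no request were refused.

**Residuals within an epoch.** Condition on the start of an epoch, and put $\gamma=\pi_{K+1}=1/(C_4L^2\tau)$. Let $\mathrm{err}_t^j(a)$ be the error of level $j$, which is defined whether or not its landmarks are observed. Both $|\bar x^j(a)-x_t(a)|$ and $|\bar x^j(a)-\tilde x^j(a)|$ are at most $\sqrt{\mathrm{err}_t^j(a)}$. Averaging over $\omega$ gives

$$\mathbb E_\omega\,\hat r_t(a)^2\le4(K+2)\sum_{j=0}^K\frac{\mathrm{err}_t^j(a)}{\pi_{j+1}}.$$

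Each round is a training round with probability $\gamma$, independently of its errors. By Lemma 4.3(b), the sum over the epoch satisfies $\mathbb E\sum_t\mathrm{err}_t^j(a)\lesssim W_jL/\gamma$. Since $W_j/(\gamma\pi_{j+1})=C_4^2L^4V$ and $K\lesssim L$,

$$\mathbb E\sum_t\hat r_t(a)^2\lesssim L^7V\quad\text{for every }a.\tag{7}$$

**Regret within an epoch.** Condition on the past, on $x=x_t$ and on the landmarks, and let $n=\lceil16m_0L\rceil$. We have $\mathbb E\hat x=x$. The variable $\kappa(a,A_t)x(A_t)$ has mean $Gx(a)$ and second moment at most $v(a)$, so clipping moves its mean by at most $\eta v(a)$. Including the arms outside $\mathcal G$, we obtain

$$\mathbb Ey\ge x,\qquad\langle p,\mathbb Ey\rangle\le\langle p,x\rangle+6\eta\ell n.\tag{8}$$

The operator $G$ fixes $\tilde x^0$, so $\hat x-G\hat x=\hat r-G\hat r$ on $\mathcal G$. Lemma 4.4 then yields

$$\mathbb E\|y\|_p^2\le7\ell n+12\ell\,\mathbb E\|\hat r\|_p^2.\tag{9}$$

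We next check the ranges. We have $\|\hat x\|_\infty\lesssim L^3\tau$ and $m_0\tau^2\le V$. Lemmas 4.3(a) and 4.4 give $\|\hat r\|_\infty\lesssim L^3\sqrt V$ and $\|G\hat x\|_\infty\lesssim L^{7/2}\sqrt V$. For large $C_5$, the quantities $s=\eta y(a)$ and $z=1000\ell\eta^2\hat r(a)^2$ therefore satisfy $|s|\le3$ and $0\le z\le1$. On this range,

$$e^{s-z}\le e^s(1-z/2)\le1+s+2s^2-z/41.$$

Insert this into (F2) and take expectations. The term $-z/41$ cancels the last term of (9), because $1000/41>24$. Using (7), (8), $\ell\lesssim L$ and $m_0T\le V$, the regret in the epoch against any fixed arm $a$ is

$$\lesssim\frac L\eta+\eta\ell nT+\eta\ell\,\mathbb E\sum_t\hat r_t(a)^2\lesssim L^5\sqrt V.\tag{10}$$

**The last value of $V$.** There are $O(L^2)$ predictors in all. Work on the event that the implication in Lemma 4.3(c) holds for each of them. Write $w_d=w_d(X)$ and $\Psi=\Psi(w)$. Suppose that level $j$ fails while $V\ge C_6L^2\Psi$, and put $d=\lfloor m_j/(C_3L^2)\rfloor$. There are two cases.

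- If $m_j=V/\tau^2$, then $j=K$ and $W_j=V/\tau^2$. For large $C_6$ we have $d\ge2$ and $d\tau^2>\Psi$, so (6) forces $\tau w_d^2\le\Psi$. Hence $\gamma w_d^2\le\Psi/\tau^2<W_j/200$.
- Otherwise $m_j\ge V/T$ and $m_{j+1}\le2m_j$; when $j=K$ this uses $m_K=N$ and $V<NT$. Now $d\ge2$ and $dT>\Psi$, so (6) forces $w_d^2\le\beta\Psi/d$. Since also $w_d^2\le T\le\Psi$, we get $w_d^2\le4C_3L^2\Psi\min\{1,\beta/m_{j+1}\}$. Again $\gamma w_d^2<W_j/200$.

Both cases contradict Lemma 4.3(c). The last value of $V$ is thus at most $2C_6L^2\Psi$ on this event, and it is always at most $2V_{\max}$. The complementary event contributes $O(1)$ to $\mathbb E\sqrt V$. Summing (10) over the epochs that start, and adding the regret of INF if it is used, completes the proof. ∎

## 5 APPLICATIONS

### 5.1 Rate Adaptation and Pricing

Let arm $a$ have a known value $r_a\in[0,1]$, and let $x_t(a)=r_a\mathbb 1\{a\in S_t\}$, where $S_t$ belongs to a family of VC dimension $v\ge1$. Then $\mathrm{Rad}_B\lesssim\sqrt{v/B}$, and ML-EXP has regret

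$$\tilde O\big(\sqrt{T(1+v/M)}+N/M\big).$$

Consider a link with $v$ transmission modes. In each round and each mode, the successful rates are those below an arbitrary threshold. This family has VC dimension at most $v$, so one probe per round removes the number of rates from the leading term.

For $v=1$ this is also posted pricing. With a grid of $\sqrt T$ prices, an average of one extra price query per buyer gives regret $\tilde O(\sqrt T)$. Without such queries the optimal regret is $\tilde\Theta(T^{2/3})$ [15].

The order of the arms need not be known. Suppose that every $x_t$ is unimodal in one hidden order. The total variation along that order, summed over the rounds, is at most $4T$. We can therefore cut the arms into $d$ intervals, each with internal variation at most $4T/d$, which gives $w_d(X)^2\le8T/d$. With $\beta=1$, ML-EXP-L has regret $\tilde O(\sqrt T+N^{3/2})$.

### 5.2 Online Advertisement

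Let the value of advertisement $a$ to visitor $t$ be the inner product of two hidden vectors in $\mathbb R^r$, with $2\le r\le N$. This corresponds to the profile with $w_d=\sqrt T$ for $d<r$ and $w_d=0$ otherwise. For $\beta\le1$, Theorems 4.1 and 4.2 then give (1).

For $T\ge N^2$ there are three regimes, up to logarithms:

- Below a total budget of $\sqrt{rNT}$, the regret stays at $\sqrt{NT}$.
- Between $\sqrt{rNT}$ and $N\sqrt T$, it is inversely proportional to the budget.
- Between $N\sqrt T$ and $T$, it equals $\sqrt{rT}$, the rate with known features.

## 6 CONCLUSION

When additional observations can be saved, regret is governed by classical measures of complexity: the Rademacher complexity for a known class, and the Kolmogorov widths for an unknown structure.

Several questions remain. We have not optimized the logarithmic factors, which matter when $N$ is exponentially large. For a general known class, we do not determine the additive term at short horizons, the regret under sublinear budgets, or a matching lower bound without symmetry.

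## APPENDIX A: PROOF OF PROPOSITION 3.3

By the restricted isometry property of random matrices [5], there is an $N\times r$ matrix $\Phi$, with $r\lesssim ML$, such that the Gram matrix of any $M$ or fewer rows has all eigenvalues in $[1/2,2]$. Let $\mathcal F$ be the convex hull of $\mathrm{range}(\Phi)\cap[-1,1]^N$ and the vectors $\pm\mathbf e_a$.

These two sets have Rademacher complexities at most $\sqrt{r/B}$ and $\sqrt{1/B}$. Hence $T\,\mathrm{Rad}_B(\mathcal F)\lesssim\sqrt{LT}$, and Theorem 3.2 gives the upper bound.

For the lower bound, let $x_t=(\Phi\xi_t\pm\delta\mathbf e_j)/(C\sqrt L)$, with standard Gaussian $\xi_t$ and $\delta=\sqrt{N/(8MT)}$. These vectors lie in $\mathcal F$ outside a negligible event. Choose an arm $j$ that is observed at most $MT/N$ times in expectation when the shift is absent.

By the eigenvalue bound, each round in which $j$ is observed contributes at most $\delta^2$ to the divergence between the unshifted and shifted histories. Other rounds contribute nothing. The total is at most $1/8$, and (F3) gives regret $\gtrsim T\delta/\sqrt L$. ∎

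## APPENDIX B: PROOF OF LEMMA 4.3

Until failure, every round starts with $U\le m$ and $f_a^\top H^{-1}f_a\le1$ for all $a$. Write $\|z\|_H^2=z^\top Hz$.

The matrix Chernoff bound [21] states the following. If independent positive semidefinite matrices of dimension at most $T$ have norm at most $\varrho$, and their sum has mean $I$, then the sum has an eigenvalue below $1/2$ with probability at most $Te^{-1/(8\varrho)}$. Apply this to the matrices $\frac1nH^{-1/2}(I+Uf_{a_i}f_{a_i}^\top)H^{-1/2}$, with $\varrho=2m/n$. It shows that each draw of landmarks is accepted with probability at least $1/2$.

**Proof of (a).** The prediction is linear in the $n$ landmark rewards. The Cauchy–Schwarz inequality gives

$$\|\hat\vartheta\|_{\hat H}^2=\frac Un\sum_ix(a_i)f_{a_i}^\top\hat\vartheta\le\sqrt U\,\|\hat\vartheta\|_{\hat H}.$$

Thus $\|\hat\vartheta\|_H^2\le2U$, and so $\tilde x(a)^2\le2m$. It also follows that $\mathrm{err}(a)\le6m$ and $\sum_au_a\mathrm{err}(a)\le6m$.

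**Proof of (b).** The multiplicative update raises $U$ by at most $6m/W\le6$, so $U$ never exceeds $7m$. Since $\log(1+z)\ge z/4$ on $[0,6]$, the training errors of any arm sum to at most $4W\log(7mN)$.

**Proof of (c).** We may assume $m\ge C_3L^2$, since the claim is otherwise empty. Put $s=\lfloor m/(C_2L)\rfloor$ and $\lambda=W/12$, and take $C_3=120C_2$. Let $Y$ be the matrix of training rows. We show that failure forces $Y$ to have a large width, and then transfer this to $X$.

*The error in one round.* Let $\phi(\vartheta)=\|\vartheta\|_2^2+\sum_au_a(x(a)-f_a^\top\vartheta)^2$. Denote its minimizer by $\vartheta^*$, its minimum by $\phi^*\le U$, and the residuals at the minimizer by $r_a$. Then $\vartheta^*=\sum_au_af_ar_a$, and

$$\hat H(\hat\vartheta-\vartheta^*)=\chi:=\frac Un\sum_if_{a_i}r_{a_i}-\vartheta^*.$$

Before conditioning on acceptance, $\chi$ has mean zero and $\mathbb E\|\chi\|_{H^{-1}}^2\le(m/n)\phi^*$. On acceptance, $\|\hat\vartheta-\vartheta^*\|_H^2\le4\|\chi\|_{H^{-1}}^2$. Conditioning costs at most a factor of two, so

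$$\mathbb E\sum_au_a\mathrm{err}(a)\le\mathbb E\,\phi(\hat\vartheta)=\phi^*+\mathbb E\|\hat\vartheta-\vartheta^*\|_H^2\le2\phi^*.$$

*Failure implies $w_s(Y)^2>\lambda$.* The multiplicative update raises $U$ by at most $6$, and in expectation by at most $2\phi^*/W\le3\log(1+\phi^*/W)$. We compare this with the growth of $\det H$:

- Appending the new rewards at the old weights multiplies $\det H$ by $1+\phi^*/W$, by the Schur complement formula.
- Raising weights cannot decrease $\det H$.
- Each unit increment of a weight at least doubles $\det H$.

By (F1), with probability at least $1-e^{-5L}$, after every training round

$$U\le1+6\log\det H+30L.$$

The largest $s$ eigenvalues of $H-I$ are each at most $UT/W\le7T$, and the others sum to at most $Uw_s(Y)^2/W$. If $w_s(Y)^2\le\lambda$, it follows that

$$U\le2+12s\log(1+7T)+60L\le m$$

for large $C_2$, so the predictor does not fail.

After a failure, we can therefore greedily choose a set $S$ of $s$ columns of $Y$, each at squared distance more than $\lambda$ from the span of the earlier ones. For this set,

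$$\log\det(I+Y_S^\top Y_S/\lambda)\ge s\log2.\tag{11}$$

*Transfer to $X$.* Fix any set $S$ of $s$ arms, and let $Z_t$ indicate the training rounds. Put

$$z_t=x_t|_S/\sqrt\lambda,\qquad Q_t=I+\gamma\sum_{i<t}z_iz_i^\top,\qquad q_t=z_t^\top Q_t^{-1}z_t.$$

Then $q_t\le\|z_t\|_2^2\le12/(C_2L)\le1$. The matrices $Q_t+\sum_{i<t}Z_iz_iz_i^\top$ dominate $Q_t$, so adding their rank-one increments one at a time gives

$$\log\det(I+Y_S^\top Y_S/\lambda)\le\sum_t(\gamma+Z_t)q_t.$$

Apply (F1) with $\delta=e^{-6sL}$, and take a union bound over the at most $N^s$ sets $S$. With probability at least $1-e^{-5L}$, for every $S$ the right side is at most

$$3\gamma\sum_tq_t+\frac s{10}\le6\log\det Q_{T+1}+\frac s{10}.$$

Splitting off the largest $d$ eigenvalues as before gives $\log\det Q_{T+1}\le dL+s\gamma w_d(X)^2/\lambda$ for every $d$. Combining this with (11),

$$s\log2\le6dL+\frac{6s\gamma w_d(X)^2}\lambda+\frac s{10}.$$

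If $d\le m/(C_3L^2)$, then $6dL\le s/10$. Hence $\gamma w_d(X)^2\ge\lambda/13\ge W/200$. ∎
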